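# Sharp Gaussian approximation rates for structured spinners

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured spinners, introduced by Bojarski et al., are fast substitutes for Gaussian projection matrices. Their main theorem compares $m$ rows of a spinner with a Gaussian matrix on a $d$-dimensional subspace of $\mathbb R^n$, with error $n^{-2/5}$ up to logarithms for fixed $m$ and $d$. Later work on such transforms reaches the order $n^{-1/2}$. We show that the correct order is $m^{3/2}/n$. Every spinner with Gaussian parameters and first block $HD_1$ is within $C(md)^{3/2}/n$ of Gaussian in total variation. The fully discrete spinner $\sqrt n\,HD_3HD_2HD_1$ is within $Cd^{5/2}m^{3/2}/n$ of Gaussian on all convex sets. For fixed $d$ we prove matching lower bounds, so its first $m$ rows are asymptotically Gaussian on all inputs exactly when $m=o(n^{2/3})$. These bounds use the randomness of all three blocks. When two blocks are frozen, as in the original analysis, the sharp order is $m/\sqrt n$.

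## 1 Introduction

Random feature maps, locality-sensitive hashing (LSH) and many quantizers begin by multiplying the data by an $m\times n$ Gaussian matrix. This costs $mn$ operations per point. A common replacement is $\sqrt n\,HD_3HD_2HD_1$, where $H$ is the normalized Hadamard matrix and the $D_i$ are random sign diagonals [1]. It costs $O(n\log n)$.

Bojarski et al. [7] placed this matrix in the family of *structured spinners* and bounded the effect of the replacement. Suppose that an algorithm applies the matrix on a $d$-dimensional subspace. Their Theorem 1 says that, for large $n$ and most values of the first two blocks, the probability of a convex event changes by at most $\delta^3(n)n^{-2/5}$. Here $\delta(n)=\log n$ in their examples. The estimate behind it is $(md)^{7/4}\delta^3(n)/\sqrt n$, measured against a Gaussian with slightly perturbed covariance.

This paper makes four contributions:

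- For **every spinner with Gaussian parameters**, we prove a bound of order $\delta^2(n)(md)^{3/2}/n$ for all measurable events. The factor $\delta^2(n)$ disappears when the first block is $HD_1$.
- For the **discrete spinner** $\sqrt n\,HD_3HD_2HD_1$, we prove the bound $Cd^{5/2}m^{3/2}/n$ for convex events. To our knowledge, the rate $1/n$ is new even for one output coordinate.
- We show that the dependence $m^{3/2}/n$ is **optimal** in both results.
- We show that **freezing the first two blocks** gives the sharp order $m/\sqrt n$. Thus no better central limit theorem, inserted into the argument of [7], could give the bounds above.

## 2 Related work

The framework of [7] grew out of the TripleSpin model [11]. Much of the later work on Hadamard products concerns particular statistics. These include kernel bias [23], mean squared error [12], uniform approximation of averages [10], and norm preservation on arbitrary sets [21].

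The closest distributional results are recent. Ben-Basat et al. [4] show that one coordinate of $\sqrt n\,HD_2HD_1x$ is within $1.28/\sqrt n$ of Gaussian in Kolmogorov distance. They also show that a third block decorrelates groups of coordinates of fixed size. Zilca and Mendelson [25] show that the order $n^{-1/2}$ cannot be improved with two blocks. By Theorem 2 below, the third block squares this error.

The proof in [7] rests on Bentkus's Berry–Esseen inequality [5]. Its dependence on dimension has since been improved by Fang and Koike [14], Cai, Yang and Zhang [9], Ling [17], and Zhilova [24]. These inequalities apply to a spinner after conditioning on two blocks, so the resulting bounds are subject to the barrier in Theorem 4. Zhilova's proof combines convexity with added Gaussian noise. Our smoothing lemma is in the same spirit, and we claim no priority for that step.

Klartag and Sodin [16] discovered that sums with typical weights converge at rate $1/n$. Ayvazyan and Ulyanov [2] extended this to random vectors. Their weights are uniform on the sphere. We establish the phenomenon for the discrete, dependent weights produced by $HD_2HD_1$, in growing dimension. For comparison, $m$ coordinates of a Haar-rotated vector, suitably scaled, are asymptotically Gaussian whenever $m=o(n)$ [13].

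## 3 The family of structured spinners

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For matrices, $\langle A,B\rangle=\operatorname{tr}A^TB$. The letters $C,c$ denote positive absolute constants that may change from line to line.

When Hadamard matrices occur, $n$ is a power of two and $H=H_n$ is the normalized Sylvester matrix. Thus $H_{Nm}=H_N\otimes H_m$ for powers of two $N,m$. The matrices $D_1,D_2,D_3$ are independent diagonal matrices of independent uniform signs.

**Definition 1.** A random isometry $M$ of $\mathbb R^n$ is *$(\delta(n),p(n))$-balanced* if $\mathbb P[\|Mx\|_\infty>\delta(n)/\sqrt n]\le p(n)$ for each unit vector $x$.

A *structured spinner* with $m$ rows is a matrix $G$ with
$$(Gx)_a=\mathbf r^TW^aD_2M_1x,\qquad a=1,\dots,m,$$
where $M_1,D_2,\mathbf r$ are independent and the following conditions hold.

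> **Condition 1.** $M_1$ is a $(\delta(n),p(n))$-balanced isometry.
>
> **Condition 2.** The matrices $W^a\in\mathbb R^{n'\times n}$ are deterministic and have orthonormal columns. For $a\ne a'$ and each $l$, the $l$-th columns of $W^a$ and $W^{a'}$ are orthogonal.
>
> **Condition 3.** The vector $\mathbf r\in\mathbb R^{n'}$ is standard Gaussian or Rademacher.

**Remark 1.** This covers the definition used in the proofs of [7]. That definition allows a sub-Gaussian diagonal $D_\rho$ in place of $D_2$, but it requires $W^aD_\rho$ to be an isometry. The entries of $D_\rho$ are therefore signs, up to a common scale.

Two members of the family are the matrices formed by the **first $m$ rows** of
$$G_{\rm disc}=\sqrt n\,HD_3HD_2HD_1,\qquad G_{\rm gauss}=\sqrt n\,H\operatorname{diag}(g)HD_2HD_1,$$
where $g$ is standard Gaussian. For both, $W^a=\sqrt n\operatorname{diag}(H_{a,\cdot})H$. A Gaussian circulant, Toeplitz or Hankel matrix times $D_2HD_1$ is also a member, with shifts as the $W^a$.

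## 4 Theoretical results

Let $X\in\mathbb R^{n\times d}$ have orthonormal columns spanning the subspace on which the algorithm uses its matrix. Put
$$k=md,\qquad q=GX\in\mathbb R^k.$$
The output of the algorithm is a function $f(q)$. With an unstructured Gaussian matrix it would be $f(Z)$, where $Z$ has the standard Gaussian law $\gamma$.

Let $\rho_{\rm TV}$ be the largest difference between the probabilities that two laws give to a Borel set. Let $\rho_{\rm c}$ be the same supremum over convex Borel sets. We write $\mathcal L$ for a law.

### 4.1 Random setting

**Theorem 1 (Gaussian spinners).** For every structured spinner with Gaussian $\mathbf r$ and every $X$,
$$\rho_{\rm TV}(\mathcal L(q),\gamma)\le C\,\delta^2(n)\frac{(md)^{3/2}}{n}+d\,p(n).$$
If $M_1=HD_1$, then $\rho_{\rm TV}(\mathcal L(q),\gamma)\le C(md)^{3/2}/n$.

A discrete law is at total variation distance one from $\gamma$, so the next result must restrict the class of events.

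**Theorem 2 (the discrete spinner).** For $G_{\rm disc}$, all $1\le m,d\le n$ and every $X$,
$$\rho_{\rm c}(\mathcal L(q),\gamma)\le C\,\frac{d^{5/2}m^{3/2}}{n}.$$

Together, Theorems 1 and 2 cover every matrix listed in Theorem 3 of [7].

**Theorem 3 (optimality).** For $G_{\rm disc}$ and all $1\le m,d\le n$, there is an $X$ with
$$\rho_{\rm c}(\mathcal L(q),\gamma)\ge c\min\{1,m^{3/2}/n\}.$$
The same holds for $G_{\rm gauss}$ when $m\ge m_0$, where $m_0$ is an absolute constant.

For fixed $d$, the worst-case error of $G_{\rm disc}$ therefore has order exactly $\min\{1,m^{3/2}/n\}$. We do not claim that the powers of $d$ are optimal, and we have not optimized the constants.

**Remark 2.** Theorem 2 cannot hold for all Rademacher spinners. Apply a Rademacher circulant matrix times $D_2HD_1$ to the first basis vector. Each output is a normalized sum of $n$ signs, so the error is at least $c/\sqrt n$.

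As in [7], call a set *$b$-convex* if it is a disjoint union of at most $b$ convex sets, here taken to be Borel.

**Corollary 1.** For $G_{\rm disc}$, if $f^{-1}(\mathcal S)$ is $b$-convex, then
$$|\mathbb P[f(q)\in\mathcal S]-\mathbb P[f(Z)\in\mathcal S]|\le Cb\,d^{5/2}m^{3/2}/n.$$
In particular, consider cross-polytope LSH with $m$ rows, with ties broken in a fixed order. The probability that two given points receive a given pair of hash values differs from its Gaussian counterpart by at most $Cm^{3/2}/n$.

The first claim follows by summing Theorem 2 over the convex pieces. For the second, $d\le2$ and the event is defined by linear inequalities in $q$.

### 4.2 Setting with two frozen blocks

The theorem of [7] is conditional on the first two blocks. We also determine the rate in that formulation.

**Theorem 4.** For $G_{\rm disc}$ or $G_{\rm gauss}$, let $\mathcal D=\rho_{\rm c}(\mathcal L(q\mid D_1,D_2),\gamma)$. For every $X$,
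$$\mathbb E\mathcal D\le C\Big(\frac{md}{\sqrt n}+\frac{d^{5/2}m^{3/2}}n\Big).$$
If $m\ge m_0$, there is an $X$ with $\mathbb E\mathcal D\ge c\min\{1,m/\sqrt n\}$.

The two settings differ because the conditional covariance of $q$ fluctuates. The fluctuation has mean zero, so its first-order effect cancels when $D_2$ is random.

# Supplementary material

## A.1 Standard tools

For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. The symbols $\varepsilon,\varepsilon'$ denote independent Rademacher vectors. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**(F1) Hypercontractivity [20].** A polynomial $P$ of degree at most $j$ in independent signs satisfies $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for $p\ge2$. It also satisfies $\|P\|_2\le C_j\|P\|_1$.

**(F2) Concentration [8].** For a 1-Lipschitz function $f$, each tail of $f(Z)-\mathbb Ef(Z)$ at level $t$ has probability at most $e^{-t^2/2}$. For a convex 1-Lipschitz function of independent variables in $[-2,2]$, the same holds with the bound $Ce^{-ct^2}$.

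**(F3) Decoupling [22, §6.1] and the noncommutative Khintchine inequality [18].** Write $\|A\|_{S_4}^4=\operatorname{tr}[(A^TA)^2]$. Then
$$\mathbb E\Big\|\sum_{l\ne u}\varepsilon_l\varepsilon_uA_{lu}\Big\|_{S_4}^4\le C\,\mathbb E\Big\|\sum_{l,u}\varepsilon_l\varepsilon'_uA_{lu}\Big\|_{S_4}^4,$$
$$\mathbb E\Big\|\sum_u\varepsilon_uA_u\Big\|_{S_4}^4\le C\Big\|\sum_uA_uA_u^T\Big\|_F^2+C\Big\|\sum_uA_u^TA_u\Big\|_F^2.$$

**(F4) The Bargmann transform [3].** The map $f\mapsto F$, where $F(w)=\int f(x)e^{w\cdot x-w\cdot w/2}d\gamma(x)$, sends Hermite polynomials to monomials. It is a bijection on real polynomials. Moreover $\int f^2d\gamma=\mathbb E|F(w)|^2$ when $w\in\mathbb C^d$ has density $\pi^{-d}e^{-|w|^2}$.

Let $\phi_\Delta$ be the density of $\mathcal N(0,I+\Delta)$ with respect to $\gamma$. For symmetric $\Delta,\Delta'$ of norm at most $1/2$, Gaussian integration gives
$$\int\phi_\Delta\phi_{\Delta'}\,d\gamma=\det(I-\Delta\Delta')^{-1/2}.\tag{1}$$
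In particular,
$$\|\phi_\Delta-1\|_{L^2(\gamma)}\le C\|\Delta\|_F\qquad\text{if }\|\Delta\|_F\le1/2.\tag{2}$$

## A.2 Proof of Theorem 1

Given $M_1$, the law of $q$ is a mixture of Gaussians. We first bound two fourth-order statistics of the random covariance. We then apply the standard truncated second moment method.

Fix $M_1$. Let $b_1,\dots,b_n\in\mathbb R^d$ be the rows of $B=M_1X$, and put $\tau=m^3\sum_l|b_l|^6$. We will prove
$$\|\mathcal L(q\mid M_1)-\gamma\|_1\le C\sqrt\tau.\tag{3}$$
We may assume $\tau\le1$.

**Step 1: representation.** For $i=(a,s)\in[m]\times[d]$, let $T_i=W^a\operatorname{diag}(B_{\cdot,s})$. Then $q_i=\mathbf r^TT_i\varepsilon$, where $\varepsilon$ is the diagonal of $D_2$. By Condition 2, the $T_i$ are orthonormal for $\langle\cdot,\cdot\rangle$. Define
$$L=\sum_iT_i^TT_i=m\operatorname{diag}(|b_l|^2),$$
$$R=\sum_iT_iT_i^T=\frac1m\sum_aW^aL(W^a)^T,\qquad R_2=\sum_iT_iLT_i^T=\frac1m\sum_aW^aL^2(W^a)^T.$$
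We have $\operatorname{tr}L^3=\tau$, and hence $\operatorname{tr}L^4\le\tau$. The triangle inequality for Schatten norms gives $\operatorname{tr}R^j\le\operatorname{tr}L^j$ for $j\ge1$, and $\operatorname{tr}R_2^2\le\operatorname{tr}L^4$.

Let $Y=\sum_l\varepsilon_lY_l$ be the matrix with columns $T_i\varepsilon$. Given $\varepsilon$, the vector $q$ is centered Gaussian with covariance
$$Y^TY=I+\Delta,\qquad\Delta=\sum_{l\ne u}\varepsilon_l\varepsilon_uY_l^TY_u.$$
A form $\varepsilon^TA\varepsilon$ has mean $\operatorname{tr}A$ and variance at most $2\|A\|_F^2$. Therefore the covariance operator $\mathcal C$ of the random matrix $\Delta$ satisfies $\mathcal C\preceq2\mathcal G$, where $\mathcal G$ is the Gram matrix of the family $(T_i^TT_j)_{i,j}$. Taking traces,
$$\mathbb E\|\Delta\|_F^2\le2\operatorname{tr}R^2\le2m^2\sum_l|b_l|^4.\tag{4}$$

**Step 2: two moment bounds.** Bessel's inequality in the index $j'$, followed by Cauchy–Schwarz, gives
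$$\operatorname{tr}\mathcal G^2=\sum_{i,j,i',j'}\langle T_{i'}T_i^TT_j,T_{j'}\rangle^2\le\sum_{i,j,i'}\|T_{i'}T_i^TT_j\|_F^2=\sum_i\langle T_iL,RT_i\rangle\le\sqrt{\operatorname{tr}L^3\operatorname{tr}R^3}\le\tau.$$
Thus $V=\langle\Delta,\mathcal C\Delta\rangle$ satisfies $\mathbb EV=\operatorname{tr}\mathcal C^2\le4\tau$.

Next let $\Omega=\operatorname{tr}\Delta^4$. By (F3),
$$\mathbb E\Omega\le C\,\mathbb E\|Y^TRY\|_F^2+C\,\mathbb E\Big\|\sum_uY_u^TYY^TY_u\Big\|_F^2.$$
Put $U_{ij}=T_iT_j^T$ and $\Psi(A)=\sum_sT_s^TAT_s$. The $(i,j)$ entries of the two matrices on the right are
$$\varepsilon^TT_i^TRT_j\varepsilon\qquad\text{and}\qquad\varepsilon^T\Psi(U_{ji})\varepsilon.$$
Both have mean $\langle T_i,RT_j\rangle$. By Bessel's inequality, the squares of these means sum to at most $\operatorname{tr}R^3$.

For the variances, first note that $\sum_{i,j}\|T_i^TRT_j\|_F^2=\operatorname{tr}R^4$. Also $\sum U_{st}U_{st}^T=\sum U_{st}^TU_{st}=R_2$, so
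$$\|\Psi(A)\|_F^2=\sum_{s,t}\langle AU_{st},U_{st}A\rangle\le\tfrac12\operatorname{tr}\big[(A^TA+AA^T)R_2\big].$$
Hence $\sum_{i,j}\|\Psi(U_{ji})\|_F^2\le\operatorname{tr}R_2^2$. Combining these estimates with (F1),
$$\|\Omega\|_2\le C\,\mathbb E\Omega\le C\tau.\tag{5}$$

**Step 3: the second moment.** The event $\mathcal E=\{\Omega\le1/16,\ V\le1/100\}$ has probability at least $1-C\tau$, and on it $\|\Delta\|\le1/2$. Let $\phi=\mathbb E[1_{\mathcal E}\phi_\Delta]$. Denote an independent copy by primes, and put $S=\langle\Delta,\Delta'\rangle$.

On $\mathcal E\cap\mathcal E'$ we have $\|\Delta\Delta'\|_F^2\le(\Omega+\Omega')/2\le1/16$. Expanding the logarithm of the determinant gives
$$\det(I-\Delta\Delta')^{-1/2}\le e^{S/2+\|\Delta\Delta'\|_F^2/2}\le e^{S/2}(1+\Omega+\Omega').$$
Given $\Delta'$, the variable $S$ is a centered quadratic polynomial of variance $V'$. By (F1), on $\mathcal E'$ and for $0\le\theta\le1$,
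$$\mathbb E[e^{\theta S}\mid\Delta']\le1+\sum_{j\ge2}(e\sqrt{V'})^j\le1+CV'.$$
Now (1), (5) and Cauchy–Schwarz give $\int\phi^2d\gamma\le1+C\tau$. Since $\int\phi\,d\gamma\ge1-C\tau$, we get $\int(\phi-1)^2d\gamma\le C\tau$. The discarded part of the mixture has mass at most $C\tau$, and (3) follows.

**Step 4: averaging over $M_1$.** Outside an event of probability at most $d\,p(n)$, all rows satisfy $|b_l|^2\le d\delta^2(n)/n$. Since $\sum_l|b_l|^2=d$, this gives $\tau\le(md)^3\delta^4(n)/n^2$. If $M_1=HD_1$, then $\mathbb E|b_l|^2=d/n$, and (F1) gives $\mathbb E\tau\le C(md)^3/n^2$. ∎

## A.3 Proof of Theorem 2

After a rotation, $q$ splits into $m$ conditionally independent blocks. We add a small noise whose characteristic function has bounded support. Lemma 1 bounds the cost of doing so, and Lemma 2 constructs the noise. Lemma 3 approximates each block at low frequencies. Lemma 4 uses the randomness of $D_2$ to control the remaining frequencies. This reduces the problem to the Gaussian mixture of Theorem 1.

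### A.3.1 Smoothing

The next proof follows the classical smoothing scheme [6], with an enlargement adapted to the set. The argument with prisms is due to Nazarov [19].

**Lemma 1.** Let $P$ be a probability measure on $\mathbb R^k$, and suppose $\rho_{\rm TV}(\mathcal L(\xi),\gamma)\le1/8$. For every $\sigma>0$,
$$\rho_{\rm c}(P,\gamma)\le\|(P-\gamma)*\mathcal L(\sigma\xi)\|_1+C\sigma\sqrt k.$$

*Proof.* Put $\eta=\sigma\sqrt k$, $\nu=P-\gamma$ and $D=\rho_{\rm c}(P,\gamma)$. We may assume that $\eta$ is small.

Convex sets can be approximated from inside by compact convex sets, and those from outside by polyhedra. So it suffices to consider sets
$$A=\{x:u_i\cdot x\le h_i\text{ for all }i\}$$
with finitely many distinct unit normals $u_i$. If $\gamma(A)<\eta$, increase the offsets to obtain $A'\supset A$ with $\gamma(A')=\eta$. Then $-\eta\le\nu(A)\le\nu(A')+\eta$. At a cost of $\eta$, we may therefore assume $\gamma(A)\ge\eta$.

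Let $\psi(x)$ be the maximum of $0$ and the numbers $u_i\cdot x/h_i$ with $h_i>1$. This function is 1-Lipschitz. Put
$$p=\gamma\{\psi\le1\}\ge\eta,\qquad T=4+\sqrt{2\log(1/p)}.$$
By (F2), $\mathbb E\psi(Z)\le T-3$ and $\gamma\{\psi>T\}\le1/32$.

Set $w_i=Th_i$ if $h_i>1$, and $w_i=4\sqrt k$ otherwise. The set $K=\{x:|u_i\cdot x|\le w_i\text{ for all }i\}$ has $\gamma(K^c)\le2/32+1/16$. Hence $\mathbb P[\xi\in K]\ge3/4$.

Let $A_s$ be the polyhedron with offsets $h_i+sw_i$. We claim that
$$\gamma(A_{2\sigma}\setminus A_{-2\sigma})\le C\eta.\tag{6}$$
It suffices to prove this for each of the two groups of constraints separately.

The constraints with $h_i>1$ define the set $(1+sT)\{\psi\le1\}$. Since $T\eta$ is small, (2) applies to this dilation for $|s|\le2\sigma$. By Cauchy–Schwarz, the measure differs from $p$ by at most $C\sqrt p\,T\eta\le C\eta$.

For the other constraints, consider $\max_{h_i\le1}(u_i\cdot Z-h_i)$. Its density at $t$ is $\sum_i\varphi(h_i+t)\gamma_{k-1}(F_i)$. Here $F_i$ is the $i$-th face of the sublevel set at height $t$, and $\gamma_{k-1}$ is Gaussian measure after projection onto $u_i^\perp$. The prisms $F_i+(0,\infty)u_i$ are disjoint, by uniqueness of nearest points in a convex set. Their measures are $(1-\Phi(h_i+t))\gamma_{k-1}(F_i)$. Since $\varphi\le C(1-\Phi)$ on $(-\infty,2]$, the density is at most $C$ for $|t|\le8\eta$. This proves (6).

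For $y\in K$ we have
$$A\subset A_\sigma-\sigma y\subset A_{2\sigma},\qquad A_{-2\sigma}\subset A_{-\sigma}-\sigma y\subset A.$$
Use the first chain if $\nu(A)\ge0$ and the second otherwise. By (6),
$$\tfrac12\|\nu*\mathcal L(\sigma\xi)\|_1\ge|\mathbb E\,\nu(A_{\pm\sigma}-\sigma\xi)|\ge\tfrac34|\nu(A)|-\tfrac14D-C\eta.$$
Taking the supremum over $A$ completes the proof. ∎

**Lemma 2.** There are i.i.d. vectors $\xi_1,\dots,\xi_m\in\mathbb R^d$ with $\mathbb E|\xi_a|^2\le Cd$, whose characteristic function vanishes for $|t|>18\sqrt k$, such that $\xi=(\xi_a)_a$ satisfies $\rho_{\rm TV}(\mathcal L(\xi),\gamma)\le1/8$.

*Proof.* Let $\psi_0$ be the square root of the Gaussian density on $\mathbb R^d$. Under the unitary Fourier transform, $\hat\psi_0^2$ is the density of $\mathcal N(0,I/4)$. Take a radial 1-Lipschitz cutoff $0\le\chi\le1$ that equals $1$ for $|t|\le8\sqrt k$ and $0$ for $|t|\ge9\sqrt k$. Define $\hat\psi=\chi\hat\psi_0/\|\chi\hat\psi_0\|_2$, and give $\xi_a$ the density $\psi^2$.

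Its characteristic function is $\hat\psi*\hat\psi$, which has the stated support. Also $\mathbb E|\xi_a|^2=\|\nabla\hat\psi\|_2^2\le Cd$. By Markov's inequality, $\int\psi\psi_0\ge\int\chi\hat\psi_0^2\ge1-1/(256m)$. Hence
$$\rho_{\rm TV}(\mathcal L(\xi),\gamma)\le\|\psi^{\otimes m}-\psi_0^{\otimes m}\|_2\le128^{-1/2}.\qquad∎$$

### A.3.2 Low frequencies

**Lemma 3.** Let $v_j\in\mathbb R^d$ satisfy $\sum_jv_jv_j^T=I$ and $\sum_j|v_j|^2v_jv_j^T\preceq\alpha I$. Let $J\ge d$ be an integer with $\alpha J\le c$, for a sufficiently small $c$. Then there is a real polynomial $f$ with
$$\int f\,d\gamma=1,\qquad\int(f-1)^2d\gamma\le C\alpha^2d^2.$$
Moreover, $\hat g(t)=\int e^{it\cdot x}f(x)\,d\gamma(x)$ satisfies $|\hat g(t)|\le2e^{-|t|^2/4}$ for all $t$, and
$$\Big|\hat g(t)-\prod_j\cos(v_j\cdot t)\Big|\le2^{-J}\qquad\text{for }|t|^2\le J.$$

*Proof.* Expand the entire function
$$F(w)=\prod_je^{-(v_j\cdot w)^2/2}\cosh(v_j\cdot w)=1+\sum_{p\ge4}F_p(w)$$
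into homogeneous parts. Put $\|w\|_*=(\sum_j|v_j\cdot w|^4)^{1/4}$, so that $\|w\|_*\le\alpha^{1/4}|w|$.

On $\mathbb C$ we have $|e^{-z^2/2}\cosh z|\le e^{C|z|^4}$. Thus $|F(zw)|\le\exp(C|z|^4\|w\|_*^4)$. Cauchy's estimate on the circle $|z|^4\|w\|_*^4=p$ gives
$$|F_p(w)|\le(C_1\|w\|_*^4/p)^{p/4}.\tag{7}$$
Let $f$ correspond to $F_{\le J}=1+\sum_{4\le p\le J}F_p$ under (F4).

For complex Gaussian $w$, we have $\mathbb E\|w\|_*^4=2\sum_j|v_j|^4\le2\alpha d$. By (F2),
$$(\mathbb E\|w\|_*^{2p})^{1/(2p)}\le C\alpha^{1/4}(d^{1/4}+\sqrt p).$$
So (7) gives $\mathbb E|F_p(w)|^2\le(C\alpha(d+p))^{p/2}$. For $p\le J$ the base is at most $1/4$. The $F_p$ are orthogonal, and hence
$$\int(f-1)^2d\gamma\le\sum_{p\ge4}C\alpha^2(d+p)^22^{-p}\le C\alpha^2d^2.$$

Finally, $\hat g(t)=e^{-|t|^2/2}F_{\le J}(it)$ and $\prod_j\cos(v_j\cdot t)=e^{-|t|^2/2}F(it)$. Take $c$ so small that $C_1\alpha J\le1/64$. If $p>J\ge|t|^2$, then (7) gives $|F_p(it)|\le2^{-p}$. If $p\le J$, then for all $t$ it gives
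$$|F_p(it)|\le\big(|t|^2/(8p)\big)^{p/2}\le2^{-p}e^{|t|^2/4}.$$
Summing over $p$ proves both Fourier estimates. ∎

### A.3.3 Block structure and high frequencies

Rounding $m$ up, we may assume that it is a power of two. Put $N=n/m$ and index coordinates by $[N]\times[m]$. The first $m$ rows of $H$ form the matrix $N^{-1/2}\mathbf 1^T\otimes H_m$.

Let $b_{l,p}\in\mathbb R^d$ be the rows of $B=HD_1X$. Let $\varepsilon,\varepsilon'$ be the diagonals of $D_2,D_3$. The rows of $Q=H_mq$ are
$$Q_a=\sum_{j=1}^N\varepsilon'_{j,a}v_{j,a},\qquad v_{j,a}=\sum_{l=1}^N(H_N)_{jl}\sum_{p=1}^m\chi_{ap}\varepsilon_{l,p}b_{l,p},\tag{8}$$
where $\chi_{ap}=\sqrt m(H_m)_{ap}=\pm1$. Passing from $q$ to $Q$ preserves both distances to $\gamma$.

Given $D_1,D_2$, the $Q_a$ are independent, with covariances $\Sigma_a=\sum_jv_{j,a}v_{j,a}^T$. For $G_{\rm gauss}$, formula (8) holds with Gaussian $\varepsilon'$. Define
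$$\lambda=\Big\|n\sum_i|b_i|^2b_ib_i^T\Big\|,\qquad t_1=\frac{N\sqrt m}{5000\,\lambda^{3/2}}.$$
The matrix defining $\lambda$ has trace $n\sum_i|b_i|^4\ge d^2$, so $\lambda\ge d$.

**Lemma 4.** Fix $D_1$. Suppose that $N$ exceeds a suitable absolute constant and that $\lambda\le N^{2/5}$. For every $a$ and every $t\in\mathbb R^d$ with $N^{1/4}/2\le|t|\le t_1$,
$$\mathbb E_{\varepsilon}\prod_j\cos^2(v_{j,a}\cdot t)\le CN^{-12d}.$$

*Proof.* Put $u_i=b_i\cdot t$ and absorb the $\chi_{ap}$ into the signs. Then $z=(v_{j,a}\cdot t)_j$ equals $H_Nw$, where $w_l=\sum_p\varepsilon_{l,p}u_{l,p}$.

We have $\sum u_i^2=|t|^2$ and $\sum u_i^4\le\lambda|t|^4/n$. So the indices with $|t|^2/(4n)\le u_i^2\le4\lambda|t|^2/n$ carry at least half of $\sum u_i^2$. Splitting this range dyadically, we find a number $\mu\le2|t|\sqrt{\lambda/n}$ and a set $\mathcal I$ such that
$$\mu\le|u_i|\le2\mu\ \text{ on }\mathcal I,\qquad U:=\sum_{i\in\mathcal I}u_i^2\ge\frac{c|t|^2}{\log N}.$$
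It follows that $N_1:=|\mathcal I|/m\ge cN/(\lambda\log N)\ge N^{0.59}$.

Since $d\le N^{2/5}$, any term of size $\exp(-c\sqrt N/\log N)$ is at most $N^{-12d}$ for large $N$. We distinguish two cases.

*Case 1: $\mu\le1/400$.* Let $\zeta\in\mathbb R^N$ have independent coordinates, each a sum of two independent signs. Put $y=H_N\zeta$. Then
$$\mathbb E_\varepsilon\prod_j\cos^2z_j=\mathbb Ee^{i\zeta\cdot z}=\mathbb E_\zeta\prod_{l,p}\cos(u_{l,p}y_l).\tag{9}$$
Define weights $\pi_l=U^{-1}\sum_{p:(l,p)\in\mathcal I}u_{l,p}^2$. They sum to one and are at most $4/N_1$. Write $\|y\|_\pi^2=\sum_l\pi_ly_l^2$.

The functions $f_1=\|y\|_\pi$ and $f_2=\|((|y_l|-100)_+)_l\|_\pi$ are convex and $2N_1^{-1/2}$-Lipschitz in $\zeta$. Since $\mathbb Ey_l^2=2$ and $\mathbb Ey_l^4\le12$, we have $\mathbb Ef_1^2=2$ and $\mathbb Ef_2^2\le12\cdot10^{-4}$. By (F2), both $f_1\ge1$ and $f_2\le1/4$ hold outside an event of probability $Ce^{-cN_1}$. When they hold,
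$$\|(y_l1_{|y_l|\le200})_l\|_\pi\ge f_1-2f_2\ge1/2.$$
In (9), take absolute values and keep only the factors with $(l,p)\in\mathcal I$ and $|y_l|\le200$. Their arguments lie in $[-1,1]$, where $\cos x\le e^{-x^2/2}$. So (9) is at most $e^{-U/8}+Ce^{-cN_1}$, which suffices.

*Case 2: $\mu>1/400$.* As in Halász's method [15], we bound the set where the product is large. We do so by a packing argument in the cube.

Choose $N_2=\lceil N_1\rceil$ indices of $\mathcal I$ with distinct first coordinates, and fix all other signs. Put $s=\lfloor\sqrt N/(8\mu)\rfloor$. The bounds on $|t|$ and $\mu$ give $300d\le s\le50\sqrt N$. Define
$$\mathcal B=\Big\{\varepsilon\in\{\pm1\}^{N_2}:\sum_j\sin^2z_j\le s\mu^2/8\Big\}.$$
Off $\mathcal B$, the product $\prod_j\cos^2z_j$ is at most $e^{-s\mu^2/8}\le e^{-c\sqrt N}$.

Take two points of $\mathcal B$ at Hamming distance $h\le2s$, with corresponding vectors $z,z'$. Then
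$$\|z-z'\|_\infty\le4\mu h/\sqrt N\le1,\qquad|z-z'|^2\ge4\mu^2h.$$
The first inequality implies $|z_j-z_j'|\le2|\sin(z_j-z_j')|\le2|\sin z_j|+2|\sin z_j'|$. Thus $|z-z'|^2\le2s\mu^2$, and so $h\le s/2$.

Consequently, every Hamming ball of radius $s$ meets $\mathcal B$ in a set of diameter at most $s/2$. Averaging over the centers of these balls gives
$$\mathbb P[\mathcal B]\le\frac{\sum_{h\le s/2}\binom{N_2}h}{\binom{N_2}s}\le\frac{(2eN_2/s)^{s/2}}{(N_2/s)^s}=\Big(\frac{2es}{N_2}\Big)^{s/2}\le N^{-s/25}\le N^{-12d}.\qquad∎$$

### A.3.4 Completing the proof

**Step 1: moments.** Let $A$ have $d$ orthonormal columns, and put $U=|A^T\varepsilon|$. Then
$$\mathbb Ee^{U^2/4}=\mathbb Ee^{Z\cdot A^T\varepsilon/\sqrt2}\le\mathbb Ee^{|Z|^2/4}=2^{d/2}.$$
When $U^2>4d$, we have $U^{4p}\le C_pe^{U^2/4-d/2}$. Hence
$$\|U^41_{U^2>4d}\|_p\le C_p.\tag{10}$$
Each $U_i=\sqrt n|b_i|$ has this form, and
$$\lambda\le4d+\frac1n\sum_iU_i^41_{U_i^2>4d}.$$
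So $\|\lambda\|_p\le C_pd$.

Now fix $D_1$. By (8), each $U_{j,a}=\sqrt N|v_{j,a}|$ also has the form above. Put
$$\omega_a=6d+\frac1N\sum_jU_{j,a}^41_{U_{j,a}^2>4d}.$$
Then $\|\omega_a\|_p\le C_pd$ by (10). If $\|\Sigma_a-I\|\le1/2$, then $\sum_j|v_{j,a}|^2v_{j,a}v_{j,a}^T\preceq(\omega_a/N)I$.

**Step 2: the main estimate.** Take $\tau$ from Section A.2, and set
$$\beta=\frac{\lambda^{5/2}\sqrt m}N+\sqrt\tau,\qquad\sigma=\frac{18\sqrt k}{t_1}.$$
Then $\sigma\sqrt k\le C\beta$. Let $\kappa$ be the law of $\sigma\xi_a$, with $\xi_a$ from Lemma 2. Its characteristic function vanishes for $|t|>t_1$.

Write $P_a=\mathcal L(Q_a\mid D_1,D_2)$, $P=\bigotimes_aP_a$ and $\Gamma=\bigotimes_a\mathcal N(0,\Sigma_a)$. We claim that
$$\mathbb E_{D_2}\|(P-\Gamma)*\kappa^{\otimes m}\|_1\le C\beta.\tag{11}$$
We may assume that $\beta$ is below a small absolute constant. Then $N$ is large, and
$$d\le\lambda\le N^{2/5},\qquad m\le N^2,\qquad t_1\le N^2,\qquad\sigma\le1.$$

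Put $\eta=\sum_a(d\omega_a/N)^2$, so that $\mathbb E\eta\le C\beta^2$. Let $\mathcal F$ be the event that $\eta\le1$ and that, for all $a$,
$$\|\Sigma_a-I\|\le1/2,\qquad\omega_a\le N^{0.45}.$$
The matrix $\bigoplus_a\Sigma_a$ is orthogonally equivalent to the matrix $I+\Delta$ of Section A.2. By (5) and Markov's inequality, using the 60th moment of $\omega_a$,
$$\mathbb P[\mathcal F^c]\le C\beta^2+C\tau+CmN^{-3}\le C\beta.$$

On $\mathcal F$, apply Lemma 3 to the vectors $\Sigma_a^{-1/2}v_{j,a}$, with $\alpha=4\omega_a/N$ and $J=\lceil\sqrt N\rceil$. Let $f_a$ be the resulting polynomial. Let $g_a$ be the image of the signed measure $f_a\gamma$ under $\Sigma_a^{1/2}$. Since each $f_a$ has mean one,
$$\Big\|\bigotimes_ag_a-\Gamma\Big\|_1\le\Big(\prod_a\int f_a^2d\gamma-1\Big)^{1/2}\le C\sqrt\eta.\tag{12}$$
Similarly, $\|g_a\|_1\ge1$ and $\prod_a\|g_a\|_1\le C$.

It remains to compare $P_a$ with $g_a$. For $|t|\le N^{1/4}/2$, Lemma 3 gives $|\hat P_a(t)-\hat g_a(t)|\le2^{-J}$. For larger $|t|$ it gives $|\hat g_a(t)|\le2e^{-\sqrt N/32}$, and Lemma 4 controls $\hat P_a(t)$. Hence
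$$\mathbb E\big[1_{\mathcal F}|\hat P_a(t)-\hat g_a(t)|^2\big]\le CN^{-12d}\qquad\text{for all }|t|\le t_1.$$
We estimate the density of $(P_a-g_a)*\kappa$ separately inside and outside the ball of radius $N^3$. Inside, we use Cauchy–Schwarz and Plancherel's theorem. Outside, we use that $(P_a+|g_a|)*\kappa$ has second moment at most $Cd$. This gives
$$\mathbb E\big[1_{\mathcal F}\|(P_a-g_a)*\kappa\|_1\big]\le C(2N^3)^{d/2}(2N^2)^{d/2}N^{-6d}+CdN^{-6}\le CN^{-3}.$$
Replace the factors $P_a*\kappa$ by $g_a*\kappa$ one at a time. The total expected cost is at most $CmN^{-3}\le C\beta$. Together with (12) and the bound on $\mathbb P[\mathcal F^c]$, this proves (11).

**Step 3: conclusion.** Inequality (3), applied to $G_{\rm gauss}$, gives $\|\mathbb E_{D_2}\Gamma-\gamma\|_1\le C\beta$. By (11) and Lemma 1,
$$\rho_{\rm c}(\mathcal L(Q\mid D_1),\gamma)\le C\beta.$$
Finally, average over $D_1$. Step 1 and the bound $\mathbb E\tau\le C(md)^3/n^2$ give $\mathbb E\beta\le Cd^{5/2}m^{3/2}/n$. ∎

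## A.4 Proof of Theorem 3

We construct an input for which each $Q_a$ has excess kurtosis of order $1/N$. A convex statistic accumulates these deviations into a shift of order $\sqrt m/N=m^{3/2}/n$.

Taking marginals cannot increase $\rho_{\rm c}$, so it suffices to treat $d=1$. Suppose first that $m$ is a power of two, that $m\ge m_1$, and that $\beta:=\sqrt m/N\le c_1$. Here $m_1$ is a large absolute power of two and $c_1$ is a small absolute constant. Put $\theta=1$ for $G_{\rm disc}$ and $\theta=0$ for $G_{\rm gauss}$.

**Step 1: the input.** Take $X=N^{-1/2}\mathbf 1_N\otimes\mathbf e_1$. Then $b_{l,p}=\zeta_l/\sqrt n$, where $\zeta_l$ is a normalized sum of $N$ signs. In particular, $\mathbb E\zeta_l^4=3-2/N$. In the notation of (8), put
$$\Delta_a=\Sigma_a-1=\frac1n\sum_l\zeta_l^2\sum_{p\ne p'}\chi_{ap}\chi_{ap'}\varepsilon_{l,p}\varepsilon_{l,p'},\qquad\alpha_a=\sum_jv_{j,a}^4.$$
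Orthogonality of $H_m$ gives $\sum_a\Delta_a=0$. Direct calculation gives
$$\mathbb E\Delta_a^2=\frac2N\Big(3-\frac2N\Big)\Big(1-\frac1m\Big),\qquad\mathbb E\alpha_a=\frac{3+O(1/n)}N.\tag{13}$$
By (F1), $\|\Delta_a\|_p\le C_pN^{-1/2}$, $\|\alpha_a\|_p\le C_p/N$ and $\mathbb E|\Delta_a|\ge cN^{-1/2}$.

**Step 2: an expansion.** Let $\mathbb E'$ denote expectation given $D_1,D_2$. In this section $Z$ is scalar. If the derivatives of $u$ of orders $1$ to $8$ are bounded by $K$, then
$$\mathbb E'u(Q_a)=\mathbb Eu(Z)+\frac{\Delta_a}2\mathbb Eu''(Z)+\Big(\frac{\Delta_a^2}8-\frac{\theta\alpha_a}{12}\Big)\mathbb Eu^{(4)}(Z)+O(K\mathcal R_a).\tag{14}$$
Here $\mathcal R_a=|\Delta_a|^3+\alpha_a|\Delta_a|+\alpha_a^{3/2}+\alpha_a^2$, so $\|\mathcal R_a\|_2\le CN^{-3/2}$.

To prove (14) when $\theta=1$, replace the signs by Gaussians one at a time. The $j$-th replacement contributes
$$-\tfrac1{12}v_{j,a}^4\,\mathbb E'u^{(4)}(S_j)+O(Kv_{j,a}^6),$$
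where $S_j$ is the hybrid sum without its $j$-th term. The same replacement, applied to $u^{(4)}$, gives
$$\mathbb E'u^{(4)}(S_j)=\mathbb E'u^{(4)}(\sqrt{\Sigma_a}Z)+O(K(v_{j,a}^2+\alpha_a)).$$
Also $\sum_jv_{j,a}^6\le\alpha_a^{3/2}$. Finally, expand around $\Sigma_a=1$, using
$$\frac{d^p}{ds^p}\mathbb Eu(\sqrt sZ)=2^{-p}\mathbb Eu^{(2p)}(\sqrt sZ).$$
When $\theta=0$, only this last step is needed.

**Step 3: the test function.** Define the convex function $h$ by $h'=\Phi-1/2$ and $\mathbb Eh(Z)=0$. Its derivatives are bounded, and $\mathbb Eh(Z)^2\le1/4$. Moreover,
$$h_2:=\mathbb Eh''(Z)=(4\pi)^{-1/2},\qquad h_4:=\mathbb Eh^{(4)}(Z)=-h_2/2.$$
Let $\Theta$ be the distribution function of the Fejér density $s\mapsto\frac1{2\pi}\int_{-1}^1(1-|t|)e^{its}dt$. For $I\subset[m]$, put
$$F_I(x)=\Theta\Big(m^{-1/2}\sum_{a\in I}h(x_a)\Big).$$
This function takes values in $[0,1]$ and has convex sublevel sets. Its integrals under two laws therefore differ by at most their distance $\rho_{\rm c}$.

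For $|t|\le1$, let $u=\exp(ith/\sqrt m)$. Then $|\mathbb Eu(Z)-1|\le1/(8m)$, and
$$u^{(j)}=\frac{it}{\sqrt m}h^{(j)}u+O(t^2/m)\qquad(1\le j\le8).$$
Put $e_a=\mathbb E'u(Q_a)/\mathbb Eu(Z)-1$. By (14),
$$e_a=\frac{it}{\sqrt m}\Big[\frac{\tilde h_2}2\Delta_a+\tilde h_4\Big(\frac{\Delta_a^2}8-\frac{\theta\alpha_a}{12}\Big)+O(\mathcal R_a)\Big].\tag{15}$$
The numbers $\tilde h_j=h_j+O(m^{-1/2})$ are deterministic and do not depend on $a$. In particular, $\|e_a\|_2\le C|t|/\sqrt{mN}$.

Let $I$ be any set determined by $D_1,D_2$. Conditional independence gives
$$\mathbb E'F_I(Q)-\int F_I\,d\gamma=\frac1{2\pi}\int_{-1}^1(1-|t|)(\mathbb Eu(Z))^{|I|}\,\frac{\prod_{a\in I}(1+e_a)-1}{it}\,dt.\tag{16}$$
We have $|(\mathbb Eu(Z))^{|I|}-1|\le1/8$. Hence the real number
$$\Lambda_I=\frac1{2\pi}\int_{-1}^1(1-|t|)(\mathbb Eu(Z))^{|I|}dt$$
is at least $7/(16\pi)$. Since $|u|=1$, we also have $|\prod_{a\in I}(1+e_a)|\le8/7$. It follows that
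$$\Big|\prod_{a\in I}(1+e_a)-1-\sum_{a\in I}e_a\Big|\le C\Big(\Big|\sum_{a\in I}e_a\Big|^2+\sum_{a\in I}|e_a|^2\Big).\tag{17}$$
Indeed, if the bracket on the right is at most $1/4$, this follows by taking logarithms. Otherwise it follows from the bound $8/7$.

**Step 4: conclusion.** Take $I=[m]$. The terms of (15) that are linear in $\Delta_a$ cancel in the sum, so $\|\sum_ae_a\|_2\le C|t|\beta$. The right side of (17) thus has mean at most $Ct^2(\beta^2+1/N)$. By (13), (15) and (16),
$$\mathbb EF_I(Q)-\int F_I\,d\gamma=\beta\Big[\frac{3-\theta}4\Lambda_Ih_4+O(\beta+m^{-1/2}+N^{-1/2})\Big].$$
Since $1/N\le\beta$, the absolute value is at least $c\beta$ for suitable $m_1$ and $c_1$.

Now put $m_0=m_1^2/c_1^2$, and let $m_0\le m\le n$ be arbitrary. Let $m'$ be the largest power of two with $m'\le m$ and $(m')^{3/2}\le c_1n$. Then $m'\ge m_1$ and $(m')^{3/2}/n\ge c\min\{1,m^{3/2}/n\}$. Applying the result to the first $m'$ rows proves the theorem in this range.

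For $G_{\rm disc}$ with $m<m_0$, take the first basis vector of $\mathbb R^n$ as input. Every output coordinate then lies in $n^{-1}\mathbb Z$. The interval $(0,1/n)$ has probability zero, while its Gaussian measure is at least $c/n$. ∎

## A.5 Proof of Theorem 4

**Upper bound.** By (2), (4) and (F1),
$$\mathbb E\|\Gamma-\gamma\|_1\le C\,\mathbb E\|\Delta\|_F\le Cmd/\sqrt n.$$
This settles the case of $G_{\rm gauss}$. For $G_{\rm disc}$, apply Lemma 1 to the conditional law $P$, use (11), and average over $D_1$.

**Lower bound.** Use the input and notation of Section A.4. Suppose first that $m\ge m_1$ is a power of two and that $\beta_1:=m/\sqrt n=\sqrt{m/N}\le c_1$.

Take $I=\{a:\Delta_a>0\}$, so that $\sum_{a\in I}\Delta_a=\frac12\sum_a|\Delta_a|$. Since $\|e_a\|_2\le C|t|/\sqrt{mN}$, the right side of (17) has mean at most $Ct^2\beta_1^2$. By (15) and (16),
$$\mathbb E\mathcal D\ge\frac{h_2}{4\sqrt m}\,\mathbb E\Big[\Lambda_I\sum_a|\Delta_a|\Big]-C\beta_1(\beta_1+m^{-1/2}+N^{-1/2}).$$
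The first term is at least $c\beta_1$, because $\mathbb E|\Delta_a|\ge cN^{-1/2}$. It dominates the second when $m_1$ is large and $c_1$ is small.

For general $m\ge m_0$, pass to the first $m'$ rows, where $m'$ is the largest power of two not exceeding $\min\{m,c_1\sqrt n\}$. ∎
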